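# HOW MUCH CAN GATING A FEW PARAMETERS HELP? SHARP LIMITS IN A DIFFUSION MODEL OF CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Output-only utility gating modulates the updates of a few parameters and leaves the rest at a fixed step size. We determine how much any such gate can lower the stationary loss in the diffusion model proposed for it. We assume exact gradients, no weight decay, a smooth strongly convex loss with condition number $\kappa$, and an optimum that is fixed or follows an isotropic Brownian motion. The gate may change the multipliers of $k$ of the $N$ parameters by a relative amount $\delta\le 1/2$. We measure loss in units where an ungated quadratic loss equals $N$. Over quadratic losses, the largest possible reduction is $(1+o(1))\frac{k}{2\pi}\log(\delta^2\kappa)$ when $\delta^2\kappa\to\infty$ and $N\gg k\log(\delta^2\kappa)$. For fixed $\delta$, no other rule for updating those $k$ parameters improves the leading term. Over all losses in the class, the largest reduction has order $\min\{N,\delta\sqrt{kN\kappa}\}$, once $\kappa$ and $N/k$ exceed absolute constants. A reduction proportional to $N$ therefore needs $\delta^2\kappa$ exponential in $N/k$ for quadratic losses, while linear growth suffices for a smoothed piecewise-quadratic loss.

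## 1 INTRODUCTION

Continual learners often inject noise to stay adaptable (Ash & Adams, 2020). Utility-based perturbed gradient descent (UPGD) scales each parameter's gradient and noise by a gate that reflects its estimated usefulness (Elsayed & Mahmood, 2024). Anonymous (2026) report that gating only the output layer, which holds 0.16%–2.5% of the parameters, greatly improves accuracy on label-permutation benchmarks.

That paper models gating by a diffusion and proves a tracking bound in relative Fisher information. The reference measure in this bound is the gate's own invariant law. On a fixed task in stationarity, both sides therefore vanish for every gate, whatever loss it incurs. The authors note that the connection to loss remains to be made, and they carry out their allocation calculation only for constant gains.

We ask how far the benefit of selective gating can be pushed in this model. On a quadratic loss, constant gains on $k$ parameters remove at most those parameters' own share of the loss. A state-dependent gate can do more, because it can steer the other parameters through the Hessian. Existing limits on control with few inputs concern control energy or the choice of actuators (Pasqualetti et al., 2014; Summers & Ruths, 2017). They do not determine this reduction, and they allow additive inputs, whereas a gate can only rescale an update.

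**Contributions.** First, for quadratic losses we prove a lower bound on cumulative loss that holds for every rule for updating the selected parameters (Theorem 3.2). Second, we find the best reduction available to a gate on quadratic losses, including the leading constant $1/(2\pi)$ when $N$ is large enough (Theorem 3.3). Third, we find the optimal order for smooth strongly convex losses when $\kappa$ and $N/k$ are large enough (Theorem 3.5). The limits allow gates with memory, and the matching examples use smooth memoryless gates.

Appendix C compares these results with earlier work and credits the techniques we use.

## 2 Background

**Gated dynamics.** Without weight decay, the diffusion of Anonymous (2026) is

$$d\theta_t=-\mathbf A_t\nabla\mathcal L(\theta_t-\theta_t^*)\,dt+\sigma\mathbf A_t\,dW_t, \tag{1}$$

where $\mathbf A_t$ is diagonal. We take $\theta_t^*=\nu B_t$ for an independent Brownian motion $B$. The case $\nu=0$ is a fixed task. The case $\nu>0$ is a continuous version of the random-walk drift in that paper's synthetic experiment.

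**Selective gates.** Fix a set $S$ of $k$ coordinates, such as the output layer. The multipliers are $a_0(1+\epsilon_{t,i})$, where $|\epsilon_{t,i}|\le\delta$ on $S$ and $\epsilon_{t,i}=0$ elsewhere. With $a_0=1/2$, clamping the utility score to $[0.48,0.52]$ gives $\delta=0.04$.

We rescale the error $\theta-\theta^*$, the loss and time as in Appendix A. The rescaled error $X$ and loss $f$ obey

$$dX_i=-(1+\epsilon_i)\,\partial_if(X)\,dt+\sqrt2\,\gamma_i\,dW_i,\qquad \gamma_i^2=\alpha(1+\epsilon_i)^2+1-\alpha. \tag{2}$$

Here $\alpha\in[0,1]$ is the share of the disturbance that comes from injected noise. Note that $|\gamma_i-1|\le|\epsilon_i|$. All results hold uniformly in $\alpha$.

## 3 Theoretical Framework

**Assumption 3.1 (Losses and Gates).**

- The loss is $C^2$, with $f(0)=0$, $\nabla f(0)=0$ and $\kappa^{-1}I\preceq\nabla^2f\preceq I$.
- The gate amplitude satisfies $0<\delta\le1/2$.
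- The pair $(X,\epsilon)$ is progressively measurable and solves (2) for $t\in\mathbb R$. It is stationary jointly with the increments of $W$, and $\mathbb E|X|^2<\infty$.

The last condition covers every invariant law of a smooth state-dependent gate. It also covers stationary regimes of gates that keep running averages.

Without gating, the invariant law is $\pi_0\propto e^{-f}$. We define the **loss reduction** of a gate by

$$G=2\,\mathbb E_{\pi_0}f-2\,\mathbb Ef(X). \tag{3}$$

For quadratic $f$ we have $2\mathbb E_{\pi_0}f=N$. Thus $G$ counts how many parameters' worth of loss the gate removes, and $G/N$ is the relative reduction. For given $N,k,\kappa,\delta$, let $G_{\rm cvx}$ be the supremum of $G$ under Assumption 3.1. Let $G_{\rm quad}$ be the supremum restricted to quadratic losses. The letters $c,C$ denote positive absolute constants.

### 3.1 Quadratic Losses

Let $f(x)=\frac12x^\top Hx$. For constant multipliers, stationarity of $X_i^2$ gives $\mathbb E[X_i\partial_if]=\gamma_i^2/(1+\epsilon_i)\ge1-|\epsilon_i|$. Summing over $i$ yields $G\le\delta k$. Our first result bounds what any other treatment of $S$ can achieve.

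**Theorem 3.2 (Loss Floor for Arbitrary Selective Updates).** *Let $f(x)=\frac12x^\top Hx$ with $\kappa^{-1}I\preceq H\preceq I$, and put*

$$r=k\Big(\frac{\log\kappa}{2\pi}+2\Big).$$

*Let $(X_t)_{t\ge0}$ be any adapted càdlàg process with $dX_i=-(HX)_i\,dt+\sqrt2\,dW_i$ for $i\notin S$. Then, for $T\ge\kappa/2$,*

$$\int_0^T2\,\mathbb Ef(X_t)\,dt\ \ge\ (N-r)\Big(T-\frac\kappa2\Big). \tag{4}$$

*If $dW$ is replaced by $\Xi^{1/2}dW$ for a constant $\Xi\succeq0$, then (4) holds with $N-r$ replaced by the sum of all but the $\lceil r\rceil$ largest eigenvalues of $\Xi$.*

The theorem needs no stationarity. It allows momentum, resets, unbounded step sizes and exact minimization on $S$. The second statement covers unequal drift in the representation and the head, where the ungated loss rate is $\operatorname{tr}\Xi$.

A gate is far more restricted than these rules. Nevertheless, it reaches the same leading term.

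**Theorem 3.3 (Logarithmic Law).** *Let $0<\delta\le1/2$ and $\Lambda=\delta^2\kappa$. Then*

$$G_{\rm quad}\le k\Big(\frac{\max\{\log\Lambda,0\}}{2\pi}+7\Big). \tag{5}$$

*Suppose also that $\Lambda\ge C$ and $N\ge2k$. Put $n=\lfloor N/k\rfloor-1$ and $\ell=\log\Lambda-8\log\lceil\log^2\Lambda\rceil$. Then some quadratic loss and smooth state-dependent gate achieve*

$$G\ \ge\ k\Big[\Big(\frac1n+\frac{2\pi}{\ell}\Big)^{-1}-C\Big]. \tag{6}$$

*Consequently, $G_{\rm quad}\sim\frac{k}{2\pi}\log\Lambda$ when $\Lambda\to\infty$ and $N/(k\log\Lambda)\to\infty$. If $\Lambda\ge C$ and $N/k\ge\log^2\Lambda+2$, the error is $O(k\log\log\Lambda)$.*

The construction couples each gated parameter to one stiff mode and many flat modes. The stiff mode makes the parameter's gradient change sign rapidly. By opening slightly for one sign and closing slightly for the other, the gate produces a net force of order $\delta$. This force is strong enough to steer modes with curvature well below $\delta^2$. One input can serve several of them because they relax at different rates.

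The theorem also shows when the reduction becomes substantial. Fix $q\in(0,1)$ and let $N/k$ be large. By (5), removing a fraction $q$ of the loss requires $\log\Lambda\ge2\pi(qN/k-7)$. By (6), it is possible when $\log\Lambda\ge c'N/k$, for any fixed $c'>2\pi q/(1-q)$.

**Takeaway 1.** On a quadratic loss, a single mildly gated parameter can remove almost all of the stationary loss. The condition number needed for this is exponential in the number of parameters.

### 3.2 Strongly Convex Losses

For general losses we compare the gated process with $\pi_0$, a reference measure that does not depend on the gate. The gate also modulates the noise, so we first subtract a small correction. Write $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ and $\mathcal I(\mu\,\|\,\pi_0)=\mathbb E_\mu|\nabla\log(\mu/\pi_0)|^2$.

**Lemma 3.4 (Dimension-Free Comparison).** *Under Assumption 3.1, there is a random vector $Y$ supported on the coordinates in $S$ such that $Z=X-Y$ and its law $\mu$ satisfy*

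$$\|Y\|_2\le\delta\sqrt k,\qquad \mathcal I(\mu\,\|\,\pi_0)\le25\delta^2k,\qquad \|\nabla_Sf(Z)\|_2\le\tfrac72\sqrt k,\qquad \|\nabla_Sf(X)\|_2\le4\sqrt k.$$

No derivative of the gate enters these bounds. They lead to the optimal order of the loss reduction.

**Theorem 3.5 (Square-Root Law).** *For $0<\delta\le1/2$,*

$$G_{\rm cvx}\le\min\{2N,\ 17\,\delta\sqrt{kN\kappa}\}. \tag{7}$$

*If $\kappa\ge24$ and $N\ge Ck$, there are a smooth loss satisfying Assumption 3.1 and an amplitude $\delta'\le\delta$ for which the gate*

$$\epsilon_i=\delta'\tanh\big(X_i\,\partial_if(X)\big),\qquad i\in S, \tag{8}$$

*achieves $G\ge c\min\{N,\delta\sqrt{kN\kappa}\}$.*

When $\nu=0$, the quantity $-X_i\partial_if$ is a constant multiple of UPGD's raw utility $-\theta_i\partial_i\mathcal L$. Rule (8) is then a damped sigmoid of that utility, with a fixed normalizer and no averaging. The loss in the example is a smoothed piecewise quadratic.

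**Takeaway 2.** A quadratic model can greatly understate the benefit of selective gating. For some strongly convex losses, a constant fraction of the loss can be removed once $\delta^2\kappa$ is of order $N/k$.

## 4 Consequences for Output-Only Gating

Table 1 evaluates Theorem 3.2 at the network sizes used by Anonymous (2026).

Table 1: Limits for any rule on the output layer, for a quadratic loss with isotropic disturbances. Percentages are rounded up and exponents are rounded down.

| Architecture | $N$ | $k$ | Bound on relative reduction at $\kappa=10^{12}$ | $\kappa$ needed to halve the loss |
|---|---|---|---|---|
| Mini-ImageNet | 674,950 | 15,100 | 14.4% | $\ge10^{55}$ |
| EMNIST | 287,747 | 7,097 | 15.8% | $\ge10^{49}$ |
| CIFAR-10 | 968,560 | 1,510 | 1.0% | $\ge10^{869}$ |
| Input-MNIST | 282,160 | 1,510 | 3.5% | $\ge10^{249}$ |

These figures concern excess loss in the model, so they do not contradict the reported accuracies. They show that no sharper analysis of the isotropic quadratic model can produce a large benefit at plausible condition numbers. A theory of such a benefit needs another ingredient, such as disturbances concentrated in a few directions or a nonquadratic loss.

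## 5 Conclusion

We determined the best-case loss reduction from gating a small set of parameters in a diffusion model with a strongly convex loss. In the regimes of Theorems 3.3 and 3.5, it is asymptotic to $\frac{k}{2\pi}\log(\delta^2\kappa)$ for quadratic losses and has order $\min\{N,\delta\sqrt{kN\kappa}\}$ in general. Simple memoryless gates attain both laws. A better utility estimate may help on a particular loss, but it cannot improve either law.

## AI USE STATEMENT

A language model produced the results and text. The proofs have not been machine-checked or independently reviewed.

## A Notation and Setup

Let $L$ be the smoothness constant of $\mathcal L$, and suppose $\vartheta=(a_0^2\sigma^2+\nu^2)/(2a_0)$ is positive. Set $X=\sqrt{L/\vartheta}\,(\theta-\theta^*)$ and $f(X)=\mathcal L(\theta-\theta^*)/\vartheta$, and use $a_0Lt$ as time. Combining the two noises by Lévy's characterization gives (2), with $\alpha=a_0^2\sigma^2/(a_0^2\sigma^2+\nu^2)$.

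Let $\Pi$ be the orthogonal projection onto the coordinates in $S$. With $\Gamma=\operatorname{diag}(\gamma_i)$ and $F_i=-\epsilon_i\partial_if(X)$, equation (2) reads

$$dX=(-\nabla f(X)+F)\,dt+\sqrt2\,\Gamma\,dW,\qquad F=\Pi F.$$

"Stationarity of $\Phi$" refers to the fact that the Itô drift of $\Phi(X)$ has mean zero. We use it for compactly supported or quadratic $\Phi$, and for other test functions only when all moments are finite. We also use the following standard facts.

**(A1) Invariant laws.** Suppose $f$ and $\epsilon$ are smooth functions of the state that satisfy the first two parts of Assumption 3.1. The generator $\mathcal A$ is uniformly elliptic, and

$$\mathcal Ae^{f/9}\le\tfrac19e^{f/9}\big(\tfrac94N-\tfrac14|\nabla f|^2\big).$$

Hence there is a unique invariant law, and it has all moments (Khasminskii, 2012, Chapters 3–4).

**(A2) Linear filters.** Let $dy=(-\omega y+\zeta)\,dt+dM$, where $y,\zeta$ are stationary and $\omega>0$. Suppose the continuous martingale $M$ has quadratic variation rate at most $\varsigma^2$. Then $y_0=\int_{-\infty}^0e^{\omega s}(\zeta_s\,ds+dM_s)$. For $q\ge2$, the two parts have $L^q$ norms at most $\|\zeta\|_q/\omega$ and $C\varsigma\sqrt{q/\omega}$. These bounds follow from Minkowski's inequality and the exponential martingale inequality.

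**(A3) Riccati equation.** For $H\succ0$ and $\beta>0$, the equation $HP+PH+\beta P\Pi P=2H$ has a solution $P\succeq0$ (Kwakernaak & Sivan, 1972, Chapter 3).

**(A4) Stationary scores.** Let $\mu$ be a probability measure and $b\in L^2(\mu)$ a vector field. Suppose $\int(\Delta\varphi+b\cdot\nabla\varphi)\,d\mu=0$ for all $\varphi\in C_c^\infty$. Then $\mu$ has a density in $W^{1,1}$, and $\nabla\log\mu$ is the orthogonal projection of $b$ onto the $L^2(\mu)$ closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ (Bogachev et al., 2015, Theorem 3.1.2).

**(A5) Functional inequalities.** If $\nabla^2f\succeq\kappa^{-1}I$, then $\operatorname{Cov}(\pi_0)\preceq\kappa I$ and

$$W_2^2(\mu,\pi_0)\le2\kappa\,\mathrm{KL}(\mu\,\|\,\pi_0)\le\kappa^2\,\mathcal I(\mu\,\|\,\pi_0)$$

(Bakry et al., 2014, Chapters 4, 5 and 9).

**(A6) Lower tail of the loss.** For convex $f$ and $s\ge0$,

$$\log\mathbb E_{\pi_0}e^{-s(f-\mathbb E_{\pi_0}f)}\le N\big(s-\log(1+s)\big)\le Ns^2/2$$

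(Fradelizi et al., 2016, Theorem 4.1).

## B Full Proofs

### B.1 Proof of Theorem 3.2

Write $K(x)=\operatorname{sech}(x/2)$. This function has integral $2\pi$ and a positive Fourier transform. It also satisfies $K(\log h-\log h')=2\sqrt{hh'}/(h+h')$. We begin with a trace inequality.

**Lemma B.1.** *Let $H$ be symmetric with spectrum in $[h,he^\ell]$, where $h>0$. If $HQ+QH$ is positive semidefinite of rank at most $k$, then $Q\succeq0$ and*

$$\operatorname{tr}Q\le k\Big(\frac{\ell}{2\pi}+2\Big)\|Q\|.$$

*Proof.* Write $HQ+QH$ as a sum of $k$ matrices $vv^\top$. Then $Q$ is the sum of the matrices $\int_0^\infty e^{-tH}vv^\top e^{-tH}dt$. Each is positive semidefinite and thus has norm at most $\|Q\|$. So it suffices to treat $k=1$.

Diagonalize $H$, and put $x_i=\log(h_i/h)$ and $y_i=v_i/\sqrt{2h_i}$. Then $Q_{ij}=y_iy_jK(x_i-x_j)$. The form $\langle\mu,\eta\rangle=\iint K(x-x')\,d\mu(x)\,d\eta(x')$ is positive semidefinite. The measure $\mu=\sum_iy_i^2\delta_{x_i}$ lives on $[0,\ell]$, has mass $\tau=\operatorname{tr}Q$, and satisfies

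$$\langle\mu,\mu\rangle=y^\top Qy\le\tau\|Q\|.$$

Let $\eta$ be Lebesgue measure on $[0,\ell]$ divided by $2\pi$, plus an atom of mass $1/2$ at each endpoint. For $x\ge0$, put $\varphi=2\arctan e^{-x/2}\in(0,\pi/2]$. Then

$$\frac1{2\pi}\int_x^\infty K=\frac\varphi\pi\le\frac{\sin\varphi}2=\frac{K(x)}2.$$

Each atom therefore makes up for the missing half-line on its side, so $K*\eta\ge1$ on $[0,\ell]$. In $\langle\eta,\eta\rangle$, the continuous part contributes at most $\ell/(2\pi)$. The cross terms contribute at most $1$, and so do the atoms. Cauchy–Schwarz gives

$$\tau^2\le\langle\mu,\eta\rangle^2\le\tau\|Q\|\Big(\frac\ell{2\pi}+2\Big).\qquad\square$$

*Proof of Theorem 3.2.* Take $P$ from (A3) and set $Q=I-P$. Then $HQ+QH=\beta P\Pi P$. Lemma B.1 and $P\succeq0$ give

$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q\le r,\qquad2\operatorname{tr}(HQ)=\beta\|P\Pi\|_F^2. \tag{9}$$

In particular, $\|P\Pi\|_F^2\le2N/\beta$. Let $P_0$ be a limit point of $P$ as $\beta\to\infty$. It satisfies

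$$0\preceq P_0\preceq I,\qquad P_0\Pi=0,\qquad HP_0+P_0H\preceq2H,\qquad\operatorname{tr}(I-P_0)\le r.$$

The process $U=\frac12X^\top P_0X$ involves only coordinates outside $S$. Whatever happens on $S$, its drift is

$$-X^\top P_0HX+\tau\ \ge\ -2f(X)+\tau,\qquad\text{where }\tau=\operatorname{tr}(P_0\Xi).$$

Let $y(t)=\int_0^t2\mathbb Ef(X_s)\,ds$. We may assume $y(T)<\infty$, so the martingale part of $U$ has mean zero. Since $0\le U\le\kappa f(X)$, for almost every $t\le T$ we have

$$\tfrac\kappa2y'(t)\ge\mathbb EU_t\ge\tau t-y(t).$$

The function $\tau(t-\kappa/2)$ solves the corresponding equality and starts at or below $y(0)=0$. Hence $y(T)\ge\tau(T-\kappa/2)$.

For $\Xi=I$ we have $\tau\ge N-r$. In general, Ky Fan's maximum principle bounds $\operatorname{tr}((I-P_0)\Xi)$ by the sum of the $\lceil r\rceil$ largest eigenvalues of $\Xi$. $\square$

### B.2 Proof of Lemma 3.4

Define

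$$Y_t=\sqrt2\int_{-\infty}^te^{-(t-s)}(\Gamma_s-I)\,dW_s.$$

This vector is supported on $S$, and Itô's isometry gives $\|Y\|_2\le\delta\sqrt k$. The stationary process $Z=X-Y$ solves

$$dZ=(-\nabla f(Z)+\tilde F)\,dt+\sqrt2\,dW,\qquad\tilde F=F+Y-\big(\nabla f(X)-\nabla f(Z)\big).$$

Since $0\preceq\nabla^2f\preceq I$, we have $|\tilde F|\le|F|+|Y|$. With $A=\|\nabla_Sf(X)\|_2<\infty$, this gives $\|\tilde F\|_2\le\delta A+\delta\sqrt k$.

By stationarity, (A4) applies to $\mu$ with $b=-\nabla f+\mathbb E[\tilde F\mid Z=\cdot\,]$. The field $\nabla f$ lies in the closure appearing there. Indeed, cutting off $f$ at radius $R$ changes its gradient by at most $C|x|\mathbf 1_{|x|\ge R}$, and $\mu$ has a second moment. Hence $\chi=\nabla\log(\mu/\pi_0)$ is the projection of $\mathbb E[\tilde F\mid Z=\cdot\,]$, and $\|\chi(Z)\|_2\le\|\tilde F\|_2$.

For Lipschitz $\varphi\in C^1$, integration by parts gives

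$$\mathbb E_\mu[\varphi\,\partial_if]=\mathbb E_\mu[\partial_i\varphi]+\mathbb E_\mu[\varphi\chi_i]. \tag{10}$$

Take $\varphi=\partial_if$ and sum over $i\in S$. For $A'=\|\nabla_Sf(Z)\|_2$ we obtain $A'^2\le k+A'\|\tilde F\|_2$, so $A'\le\sqrt k+\|\tilde F\|_2$. It follows that

$$A\le A'+\|Y\|_2\le(1+2\delta)\sqrt k+\delta A.$$

Since $\delta\le1/2$, we get $A\le4\sqrt k$. Then $\|\tilde F\|_2\le5\delta\sqrt k$ and $A'\le\frac72\sqrt k$. $\square$

### B.3 Proof of the Upper Bound in Theorem 3.3

Take $P$ and $Q$ as in (9), with $\beta=4\delta^2$. Stationarity of $\frac12X^\top PX$ and the Riccati equation give

$$\mathbb E[X^\top HX]=\mathbb E\Big[\tfrac\beta2|\Pi PX|^2+X^\top PF+\operatorname{tr}(P\Gamma^2)\Big]\ge-\frac{\mathbb E|F|^2}{2\beta}+\operatorname{tr}P-k.$$

Lemma 3.4 gives $\mathbb E|F|^2\le16\delta^2k$. Thus $G\le\operatorname{tr}Q+3k$.

Compute $\operatorname{tr}Q$ in an eigenbasis of $H$. By (9), $\operatorname{tr}(HQ)\le2\delta^2k$, so the directions with eigenvalue above $\delta^2$ contribute at most $2k$. The remaining eigenvalues, if there are any, lie in $[\kappa^{-1},\delta^2]$. Compress $HQ+QH=\beta P\Pi P$ to their span and apply Lemma B.1. These directions contribute at most $k(\log\Lambda/(2\pi)+2)$, which proves (5). $\square$

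### B.4 Proof of the Lower Bound in Theorem 3.3

Loss reductions add over independent blocks, and extra ungated coordinates with loss $x^2/2$ contribute zero. So it suffices to treat $k=1$ and $N=n+1$.

Put $m=\lceil\log^2\Lambda\rceil$. Since $\ell^2\le m$, we have $(1/m+2\pi/\ell)^{-1}\ge\ell/(2\pi)-1$. We may therefore assume $n\le m$. Throughout, $\Lambda$ and hence $m$ exceed a sufficiently large absolute constant.

**The loss.** Set $\bar h=\delta^2m^{-8}$, so that $\ell=\log(\bar h\kappa)$. For $1\le j\le n$ define

$$h_j=\bar he^{-j\ell/n},\qquad s_j=\sum_{i=1}^nK\big((i-j)\ell/n\big),\qquad b_j=\sqrt{\frac{s_j}{\sum_is_i}},\qquad v_j=\sqrt{\frac{2h_j}{s_j}}.$$

Comparison with $\int K$ gives $1\le s_j\le\min\{n,1+2\pi n/\ell\}$. In particular, $b$ is a unit vector with $b_j\ge1/m$.

In this subsection, $H=\operatorname{diag}(h_j)$ and $Q_{ij}=K((i-j)\ell/n)/\sqrt{s_is_j}$. Direct substitution shows that

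$$HQ+QH=vv^\top,\qquad Qb=b,\qquad\operatorname{tr}Q=\sum_j\frac1{s_j}\ge\Big(\frac1n+\frac{2\pi}\ell\Big)^{-1}. \tag{11}$$

Choose orthonormal coordinates $(z,x)\in\mathbb R\times\mathbb R^n$ in which the gated axis is $\mathbf e=(1,b)/\sqrt2$. Let $f=\frac12z^2+\frac12x^\top Hx$. Its Hessian has spectrum in $[\kappa^{-1},1]$.

**The gate.** Define

$$g=z+b^\top Hx=\sqrt2\,\partial_{\mathbf e}f,\qquad p=\frac{v^\top x}{v^\top b},\qquad\epsilon=\delta\tanh(gp).$$

By (A1), there is a stationary solution with all moments. With $u=-\epsilon g/2$, it satisfies

$$dz=(-z+u)\,dt+dM^z,\qquad dx=(-Hx+bu)\,dt+dM^x.$$

The martingale $M$ has covariance rate $2I+2(\gamma^2-1)\mathbf e\mathbf e^\top$, which lies between $\frac12I$ and $\frac92I$.

Because $(I-Q)b=0$, the gate does not appear in the drift of $\frac12x^\top(I-Q)x$. Stationarity of this function and (11) give

$$\mathbb E[x^\top Hx]=n-\operatorname{tr}Q+\tfrac12\mathbb E(v^\top x)^2.$$

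Also $(v^\top b)^2=2b^\top Hb\le2\bar h$. Hence

$$G\ge\operatorname{tr}Q-\mathbb Ez^2-\bar h\,\mathbb Ep^2. \tag{12}$$

It remains to bound the last two terms by constants. Let $D$ be the positive diagonal matrix with $D_{jj}=v_j/(b_j\,v^\top b)$. Then $p=b^\top Dx$ and $b^\top Db=1$. Since $b_j\ge1/m$, we have $\|D\|\le m^2$ and $\sum_jb_jD_{jj}\le m$.

**Step 1: Moment bounds.** For $q\ge2$, (A2) gives

$$\|z\|_q\le\|u\|_q+C\sqrt q,\qquad\|x_j\|_q\le b_j\|u\|_q/h_j+C\sqrt{q/h_j}.$$

Summing over $j$ shows that each of $b^\top Hx$, $b^\top H^2x$ and $b^\top DHx$ has $L^q$ norm at most $\|u\|_q+Cm\sqrt{q\bar h}$. Since $m\sqrt{\bar h}\le1$ and $2|u|\le\delta|g|$, we get $\|g\|_q\le\delta\|g\|_q+C\sqrt q$. Therefore

$$\|g\|_q+\|z\|_q\le C\sqrt q,\qquad\|u\|_q\le C\delta\sqrt q.$$

In particular, $\mathbb Ez^2\le C$. The drifts of $g$ and $p$ are

$$B_g=-z-b^\top H^2x+(1+b^\top Hb)u,\qquad B_p=u-b^\top DHx,$$

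and both have $L^q$ norm at most $C\sqrt q$. The covariation rates of $g$ and $p$ satisfy $\frac12\le\sigma_g^2\le9$, $\sigma_p^2\le Cm^2$ and $|\sigma_{gp}|\le Cm$. Finally,

$$\|p\|_6\le\kappa\|u\|_6+Cm\sqrt\kappa\le Cm\Lambda/\delta.$$

Put $R=\|p\|_3$. We will show that $R\le Cm^3/\delta$, so we may assume $R\ge m/\delta$. Then $\|p\|_6\le C\Lambda R$. For any random variable $\xi$, Hölder's inequality with reciprocal exponents $1/m$, $1-2/m$ and $1/m$ gives

$$\mathbb E\big[|\xi||p|^3\big]\le\|\xi\|_m\,R^3\,(\|p\|_6/R)^{6/m}\le C\|\xi\|_mR^3. \tag{13}$$

**Step 2: The gradient is not too small when $p$ is large.** Fix $\varphi_0\in C_c^\infty(\mathbb R)$ with $\varphi_0''=1$ on $[-1,1]$, and let $\varphi(g)=m^{-2}\varphi_0(mg)$. Then $|\varphi|\le Cm^{-2}$, $|\varphi'|\le Cm^{-1}$ and $|\varphi''|\le C$. Stationarity of $\varphi(g)|p|^3$ gives

$$\tfrac12\mathbb E\big[\varphi''\sigma_g^2|p|^3\big]=-\mathbb E\big[\varphi'B_g|p|^3+3\varphi B_p\,p|p|+3\varphi\sigma_p^2|p|+3\varphi'\sigma_{gp}\,p|p|\big].$$

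By (13) and Step 1, the right side is at most $C(m^{-1/2}R^3+R^2+R)\le Cm^{-1/2}R^3$. The left side is at least

$$\tfrac14R^3-C\,\mathbb E\big[|p|^3\mathbf 1_{|g|>1/m}\big].$$

For large $m$, the last expectation is therefore at least $cR^3$. It follows that

$$\mathbb E\big[|g||p|^3\big]\ge cR^3/m. \tag{14}$$

**Step 3: The flat modes barely push $p$ outward.** Put $y=D^{1/2}x$ and $o_0=D^{1/2}b$. The vector $o_0$ has unit length, and $p=o_0^\top y$. Since $D$ commutes with $H$,

$$dy=(-Hy+o_0u)\,dt+D^{1/2}dM^x.$$

Choose an orthonormal basis $o_1,\dots,o_{n-1}$ of $o_0^\perp$ that diagonalizes the compression of $H$. Write $\omega_i=o_i^\top Ho_i>0$ and $c_i=o_0^\top Ho_i$. Positivity of the Schur complement gives

$$\sum_{i\ge1}c_i^2/\omega_i\le\omega_0\le\bar h. \tag{15}$$

For $i\ge1$, the coordinate $y_i=o_i^\top y$ obeys

$$dy_i=-(\omega_iy_i+c_ip)\,dt+o_i^\top D^{1/2}dM^x.$$

Applying (A2) at time zero, we obtain

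$$b^\top DHx=\omega_0p+\sum_{i\ge1}c_iy_i=\omega_0p-\bar p+\xi,\qquad\bar p=\sum_{i\ge1}c_i^2\int_{-\infty}^0e^{\omega_is}p_s\,ds,$$

where $\xi$ collects the stochastic integrals.

Stationarity and (15) give $\|\bar p\|_4\le\omega_0\|p\|_4$. By Hölder's inequality, $\mathbb E[p^3(\omega_0p-\bar p)]\ge0$. By (A2), Cauchy–Schwarz and (15),

$$\|\xi\|_m\le Cm^{3/2}\sum_{i\ge1}\frac{|c_i|}{\sqrt{\omega_i}}\le Cm^2\sqrt{\bar h}=C\delta m^{-2}.$$

Together with (13), this yields

$$\mathbb E\big[p^3\,b^\top DHx\big]\ge-C\delta m^{-2}R^3. \tag{16}$$

**Step 4: Conclusion.** Stationarity of $p^4/4$ and (16) give

$$-\mathbb E[p^3u]=-\mathbb E\big[p^3b^\top DHx\big]+\tfrac32\mathbb E[\sigma_p^2p^2]\le C\delta m^{-2}R^3+Cm^2R^2.$$

Since $s\tanh s\ge|s|-1$, we have $-p^3u\ge\frac\delta2(|g||p|^3-p^2)$. Using (14),

$$c\delta R^3/m\le C\delta m^{-2}R^3+Cm^2R^2.$$

For large $m$ this forces $R\le Cm^3/\delta$. Thus $\bar h\,\mathbb Ep^2\le\bar hR^2\le Cm^{-2}$, and (11)–(12) prove (6). The asymptotic statements follow by comparing (5) with (6). $\square$

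### B.5 Proof of Theorem 3.5

**Upper bound.** Convexity gives $\mathbb E_{\pi_0}f\le\mathbb E_{\pi_0}\langle x,\nabla f\rangle=N$, so $G\le2N$.

Now take $Y,Z,\mu$ from Lemma 3.4. By (A5), $\mathrm{KL}(\mu\,\|\,\pi_0)\le\frac{25}2\delta^2k\kappa$. The Donsker–Varadhan inequality and (A6) give

$$\mathbb E_{\pi_0}f-\mathbb Ef(Z)\le\inf_{s>0}\Big(\frac{\mathrm{KL}(\mu\,\|\,\pi_0)}s+\frac{Ns}2\Big)\le5\delta\sqrt{kN\kappa}.$$

By convexity, $\mathbb Ef(Z)-\mathbb Ef(X)\le\|\nabla_Sf(Z)\|_2\|Y\|_2\le\frac72\delta k$. Hence $G\le10\delta\sqrt{kN\kappa}+7\delta k$, which implies (7).

**The example.** We first treat one block $X=(w,x)\in\mathbb R\times\mathbb R^n$ in which only $w$ is gated. Assume for now that

$$\delta\le\min\{1/50,\ 10^{-4}\sqrt{n/\kappa}\}. \tag{17}$$

Let $\psi$ be smooth with $\psi(0)=\psi'(0)=0$. Let $\psi''$ be nonincreasing, equal to $4$ on $(-\infty,0]$ and equal to $1$ on $[s_0,\infty)$. As $s_0\downarrow0$, the mean of the density proportional to $e^{-\psi}$ tends to $1/\sqrt{2\pi}$. Fix $s_0\le1/(18\kappa\sqrt n)$ small enough that this mean is at least $1/3$.

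With $h=3/\kappa$ and $b=(1,\dots,1)/\sqrt n$, define

$$f=\tfrac18(w-b^\top x)^2+\sum_{j=1}^n\psi(\sqrt h\,x_j),\qquad g=\partial_wf=\tfrac14(w-b^\top x),\qquad\epsilon=\delta\tanh(wg).$$

For $\kappa\ge24$ we have $\nabla^2f\preceq(\frac12+4h)I\preceq I$. The inequality $w^2+|x|^2\le2(w-b^\top x)^2+3|x|^2$ gives $\nabla^2f\succeq\kappa^{-1}I$. So (A1) and Lemma 3.4 apply, and (A5) yields

$$W_2(\operatorname{law}X,\pi_0)\le5\delta\kappa+\delta\le6\delta\kappa. \tag{18}$$

**The reduction in terms of utility.** The derivative of $2\psi(s)-s\psi'(s)$ is $\int_0^s(\psi''(t)-\psi''(s))\,dt$, which has absolute value at most $3s_0$. Hence $2f(X)-\langle X,\nabla f(X)\rangle$ is Lipschitz with constant at most $3s_0\sqrt{hn}\le1/(6\kappa)$. By (18), its means under the gated and ungated laws differ by at most $\delta$.

Under $\pi_0$, the mean of $\langle X,\nabla f\rangle$ is $n+1$. Under the gated law, stationarity of $|X|^2/2$ gives

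$$\mathbb E\langle X,\nabla f\rangle=n+\mathbb E\gamma^2-\delta\,\mathbb E[wg\tanh(wg)].$$

Using $\gamma^2\le1+3\delta$ and $s\tanh s\ge|s|-1$, we obtain

$$G\ge\delta\,(\mathbb E|wg|-5). \tag{19}$$

**The weight is large.** Its ungated mean satisfies $\bar w\ge\frac13\sqrt{n/h}\ge\sqrt{n\kappa}/6$. By (A5) and (18), the gated process has $\|w-\bar w\|_2\le\sqrt\kappa+6\delta\kappa$.

**The gradient is not small.** Apply (10) to the coordinate $w$ with $\varphi=\tanh g$. Since $\operatorname{sech}^2g\ge1-|g|$,

$$\mathbb E_\mu|g|\ge\mathbb E_\mu[g\tanh g]\ge\tfrac14(1-\mathbb E_\mu|g|)-5\delta.$$

Thus $\mathbb E_\mu|g|\ge\frac15-4\delta$. Passing from $Z$ to $X$ changes this mean by at most $\delta/4$, so $\mathbb E|g|\ge1/10$. Lemma 3.4 also gives $\|g\|_2\le4$. Combining these bounds,

$$\mathbb E|wg|\ge\bar w\,\mathbb E|g|-\|w-\bar w\|_2\|g\|_2\ge\frac{\sqrt{n\kappa}}{60}-4\sqrt\kappa-24\delta\kappa.$$

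By (17) and (19), $G\ge\delta\sqrt{n\kappa}/100$ once $n$ exceeds an absolute constant.

For general $\delta\le1/2$, use the amplitude $\delta'=\min\{\delta/25,10^{-4}\sqrt{n/\kappa}\}$, which satisfies (17). Take $k$ independent blocks with $n=\lfloor N/k\rfloor-1\ge N/(2k)$, and fill the remaining coordinates with independent ungated quadratics. The total reduction is at least

$$k\delta'\sqrt{n\kappa}/100\ \ge\ c\min\{N,\delta\sqrt{kN\kappa}\}.\qquad\square$$

## C Extended Related Work

### C.1 Utility gating and layerwise adaptation

Elsayed & Mahmood (2024) introduce UPGD and study its convergence to stationary points. The diffusion model and the comparison of gating placements come from Anonymous (2026). Moser et al. (2026) analyze how regularization strength should be divided among layers under a forgetting budget. We are not aware of earlier bounds on the best loss reduction from a state-dependent gate on a subset of parameters.

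### C.2 Control with few inputs

Pasqualetti et al. (2014) and Olshevsky (2016) bound the energy needed to control a network with few inputs. For stable normal systems, Summers & Ruths (2017) bound the cost ratio between the worst and best actuator sets by $1/(1-\varrho^2)$, where $\varrho$ is the spectral radius. That ratio grows with the condition number and does not improve as $k/N\to0$. Theorem 3.2 uses the fact that one Hessian defines both the dynamics and the cost.

The closest results to Lemma B.1 are the decay bounds for Lyapunov equations of Penzl (2000) and Beckermann & Townsend (2017). They already imply $\operatorname{tr}Q=O(k(1+\log\kappa))\|Q\|$. Summing the explicit bound of the latter gives the leading coefficient $(1+\log4)/\pi^2\approx0.24$. Lemma B.1 lowers it to $1/(2\pi)\approx0.16$, which Theorem 3.3 shows to be optimal.

### C.3 Sources of the techniques

The limit $\beta\to\infty$ in Appendix B.1 is the classical cheap-control limit (Kwakernaak & Sivan, 1972). Rewriting a Cauchy kernel as a convolution with $\operatorname{sech}$ is a standard route to Hilbert's inequality. Transport caused by state-dependent diffusion is familiar in physics (Büttiker, 1987), as is cooling several modes with one feedback loop (Sommer & Genes, 2019). In Lemma 3.4, bounding the gradient by Fisher information adapts an argument of Chewi et al. (2022). The auxiliary process there is in the spirit of the shifted processes of Altschuler & Chewi (2024).

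## D Scope and Limitations

The results concern the continuous-time model with exact gradients, no weight decay and a strongly convex loss. They do not describe nonconvex networks, abrupt task changes or classification accuracy. Theorems 3.3 and 3.5 assume isotropic disturbances and stationarity, and we do not bound the time needed to reach it.

Sharpness is over the class of losses, so a particular loss may allow a much smaller reduction. The gate in Theorem 3.3 is designed with knowledge of the Hessian. Rule (8) omits UPGD's running average and global normalizer. When the optimum moves, both gates read the current error, which the gradient determines if the shape of the loss is known.

The constants in Theorem 3.5 are not optimized, and its lower bound needs $N/k$ much larger than the ratios in Table 1. We do not know whether the $\log\log\Lambda$ term in Theorem 3.3 is necessary.
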